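# Optimal Swap Rules for the Perturbed Preference Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perturbed Preference Perceptron for Ranking (3PR) learns from clicks by randomly swapping adjacent documents. Its known regret bounds contain a slack term that depends on the swaps, so they do not say whether it learns the right ranking or which swap rule is best. We answer both questions for elliptically distributed features and a broad class of unknown click models. Fair swaps are generically inconsistent, and under a linear position-based model they make 3PR converge to a ridge regression solution. With the published dynamic swap rule, the predicted rankings have average regret $\Theta(T^{-1/2})$. Changing one exponent in that rule gives $\Theta(T^{-2/3})$. On generic instances no score-based swap rule does better, even one that knows the true utility, and none makes the regret of the presented rankings vanish. A variant that simulates its swaps without showing them achieves average regret $O(\log^3 T/T)$.

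## 1. Introduction

Search engines and recommender systems learn from clicks, which reflect both the quality of a document and its position. Coactive learning (Shivaswamy & Joachims, 2012) turns clicks into an improved ranking and moves a weight vector towards it. With noisy clicks this can be unstable, because every correction to a perfect ranking is a mistake.

Raman et al. (2013) proposed 3PR as a remedy. It swaps some adjacent documents before presenting them, so that users can confirm the model by undoing a swap. They call the net amount of confirmation *affirmativeness*. They consider fixed swap probabilities, including the fair value $1/2$ used in their user study, and a dynamic rule that limits cumulative affirmativeness to about $\Delta t$.

We ask what the best possible swap rule is. The swaps determine how fast the weight vector grows. Slow growth leaves its direction noisy, while fast growth bends it towards features of high variance. We determine this trade-off up to constants. Under the assumptions of Section 3, and for generic utilities, the average regrets are as follows.

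| Swap rule | Predicted rankings | Presented rankings |
|---|---|---|
| Fair swaps | $\Theta(1)$ | $\Theta(1)$ |
| Affirmativeness budget $\Delta t$ (Raman et al.) | $\Theta(T^{-1/2})$ | $\Theta(1)$ |
| Affirmativeness budget $\Delta t^{4/3}$ | $\Theta(T^{-2/3})$ | $\Theta(1)$ |
| Any score-based rule | $\Omega(T^{-2/3})$ | $\Theta(1)$ |
| Simulated swaps, with a modified update | $O(\log^3T/T)$ | $O(\log^3T/T)$ |

None of these bounds has a slack term. The lower bounds hold on each fixed instance.

## 2. Related Work

The closest work is Raman et al. (2013), from which we take the algorithm, affirmativeness and the form of the dynamic rule. Their swaps follow FairPairs (Radlinski & Joachims, 2006). Their bounds allow arbitrary queries but contain the total slack of the feedback, which may grow linearly. To our knowledge, no slack-free rate for 3PR under noisy clicks was known, nor any lower bound over swap rules.

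Other online ranking algorithms have guarantees under parametric assumptions, such as factored clicks with linear attractiveness (Li et al., 2019). For single-index bandits with an unknown monotone link, Kang et al. (2026) obtain total regret $\tilde O(\sqrt T)$ using the feature density. Arya & Ong (2026) obtain logarithmic regret with greedy play after initial exploration. Those two papers select one item per round. Here a click may depend on the whole list, through an unknown model that changes over time. In exchange, we assume elliptical features.

The use of Gaussian or elliptical symmetry to remove an unknown link goes back to Brillinger (1982) and Li & Duan (1989). The potential behind Theorem 1 is the continuum regression criterion of Stone & Brooks (1990), which Sundberg (1993) related to ridge regression. Biehl & Riegler (1994) found an angular error of order $t^{-1/3}$ for the classical perceptron with noiseless, isotropic inputs. Our optimal angle has the same exponent, but arises from noise and anisotropy. Our simulated swaps resemble the noise correction of Bylander (1994). The convergence proof uses a corrected iterate, a standard device in stochastic approximation (Kushner & Yin, 2003).

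## 3. Learning Model

At iteration $t$, a query brings $n\ge3$ documents with features in $\mathbb R^N$, where $N\ge3$. A ranking $y$ has feature vector $\phi(y)=\sum_i\gamma_i\phi^{(i)}$. Here $\phi^{(i)}$ belongs to the document in position $i$, and $\gamma_1>\dots>\gamma_n\ge0$. We write $\kappa_i=\gamma_i-\gamma_{i+1}$. The utility of a document or ranking is the inner product of its features with an unknown $w_*$.

3PR starts from $w_1=0$ and repeats four steps.

1. Predict the ranking $\hat y_t$ that sorts the documents by their scores under $w_t$. If $w_t=0$, use a fixed nonzero vector for scoring.
2. Select the position pairs $(1,2),(3,4),\dots$ or $(2,3),(4,5),\dots$, with probability $1/2$ each.
3. Swap some of the selected pairs and present the result $y_t$.
4. Let $I_i=1$ if position $i+1$ is clicked and position $i$ is not, and $I_i=0$ otherwise. With positions referring to $y_t$, update
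$$w_{t+1}=w_t+h_t,\qquad h_t=\sum_{(i,i+1)\text{ selected}}\kappa_iI_i\,(\phi^{(i+1)}-\phi^{(i)}).$$

A **swap rule** makes the choice in step 3. It may use the entire history, the current scores, the selected pairs and private randomness. It does not otherwise look at the current features. This includes all the rules of Raman et al. In our lower bounds, it may also know the instance, including $w_*$.

With $y_t^*$ the optimal ranking, the average regrets of the predicted and presented rankings are
$$\widehat{REG}_T=\frac1T\sum_{t=1}^Tw_*^\top\big(\phi(y_t^*)-\phi(\hat y_t)\big),\qquad REG_T=\frac1T\sum_{t=1}^Tw_*^\top\big(\phi(y_t^*)-\phi(y_t)\big).$$

We make two assumptions throughout.

**Elliptical features.** All documents have independent features $\Sigma^{1/2}z$, where $\Sigma$ is positive definite. The vector $z$ has a fixed rotation-invariant density, identity covariance and $\|z\|\le r$. The uniform distribution on a centered ellipsoid is an example. We normalize $w_*^\top\Sigma w_*=1$.

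**Monotone users.** Clicks depend on the current query only through the utilities $u\in[-r,r]^n$ of the documents in presented order. The probabilities $q_i(u)=\Pr(I_i=1\mid u)$ are continuously differentiable. For constants $L,q_0>0$ they satisfy
$$|\partial_jq_i|\le L,\qquad \partial_iq_i\le0\le\partial_{i+1}q_i,\qquad \partial_2q_1\ge q_0,\qquad q_0\le q_1\le1-q_0 .$$
An adversary may choose a new user at each iteration, before the documents are drawn.

The second assumption covers position-based and cascade models with any smooth attraction function that takes values in $(0,1)$ and has positive derivative. It also covers the user in the web search simulation of Raman et al., who clicks the documents that look best after Gaussian noise is added.

An instance is **generic** if $w_*$ is not an eigenvector of $\Sigma$. Unless $\Sigma$ is a multiple of the identity, this holds for almost every $w_*$.

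Positive constants $c,C$, and those in asymptotic notation, may depend on the instance and on explicit parameters such as $\Delta$. They never depend on $T$.

## 4. The Shrinkage Problem

A fair swap cancels position bias in each comparison, so one might expect fair swaps to recover $w_*$. Consider a particularly benign user, who clicks each position $i$ independently with probability $o_i(b_0+b_1u_i)$. Here $o_i\in(0,1]$, $b_1>0$, and $b_0+b_1u\in(0,1)$ on $[-r,r]$. Define the ridge solutions
$$w_\lambda=\arg\min_w\ \mathbf E(w_*^\top\phi-w^\top\phi)^2+\lambda\|w\|^2=(\Sigma+\lambda I)^{-1}\Sigma w_*,$$
where $\phi$ is a random document.

**Theorem 1.** *For this user, let 3PR swap each selected pair with probability $1/2$. There is a $\nu\in(0,1)$, independent of $\Sigma$ and $w_*$, such that almost surely $w_t/\|w_t\|\to w_\lambda/\|w_\lambda\|$ for one of the finitely many positive solutions of*
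$$\lambda=\frac{\nu}{1-\nu}\cdot\frac{w_\lambda^\top\Sigma w_\lambda}{\|w_\lambda\|^2}.\tag{1}$$

The supplementary material contains the proofs of this and all later results.

The vector $w_\lambda$ is parallel to $w_*$ only if $w_*$ is an eigenvector of $\Sigma$. Fair swaps therefore impose a penalty that does not fade with more data. The cause is that users keep confirming a good model, and these confirmations favor directions in which documents differ widely.

## 5. Budgeted Perturbation

### 5.1. Budgeted Swap Rule

Let $R_t=\sum_{s<t}w_s^\top h_s$ be the cumulative affirmativeness. Expanding the update gives
$$\|w_t\|^2=2R_t+\sum_{s<t}\|h_s\|^2,\tag{2}$$
so a rule that steers $R_t$ also steers $\|w_t\|$.

Let $y_t'$ be $\hat y_t$ with all selected pairs swapped, and put $D_t=w_t^\top(\phi(\hat y_t)-\phi(y_t'))$. The **budgeted rule** swaps each selected pair independently with probability
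$$p_t=\min\Big\{1,\max\Big\{0,\frac{B_t-R_t}{D_t}\Big\}\Big\},\qquad B_t=\Delta t^{2a}.\tag{3}$$
If $D_t=0$, it uses $p_t=\mathbf 1\{B_t>R_t\}$. For $a=1/2$, this is the dynamic rule of Raman et al., with the largest probability that their Proposition 6 allows.

For intuition, suppose $\|w_t\|\approx t^a$. The effective step size is $t^{-a}$, which produces a squared angular error of order $t^{-a}$. Sustaining the growth takes a push of order $t^{a-1}$ per iteration. This push points along $\Sigma w_t$ rather than $w_t$, and produces a squared bias of order $t^{2a-2}$. The two errors balance at $a=2/3$.

### 5.2. Theoretical Analysis

**Theorem 2.** *Let $a=1/2$ and $\Delta\ge0$, or let $1/2<a\le2/3$ and $\Delta>0$. Under rule (3), the expected regret of $\hat y_t$ is $O(t^{-a})$. Hence*
$$\mathbf E[\widehat{REG}_T]=O(T^{-a}).$$

The rule needs no knowledge of the covariance, the users or the horizon. In particular, $B_t=t^{4/3}$ attains the exponent $2/3$ on every instance.

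## 6. Limits of Perturbation

### 6.1. Can Any Swap Rule Do Better?

**Theorem 3.** *On every generic instance, the following hold for all large $T$.*

*(a) Every swap rule has $\mathbf E[\widehat{REG}_T]\ge cT^{-2/3}$.*

*(b) If $\mathbf E\|w_t\|^2\le Kt^{2a}$ for all $t$, with constants $K$ and $0\le a<1$, then $\mathbf E[\widehat{REG}_T]\ge cT^{-a}$.*

*(c) Suppose the user does not change over time. There is a finite set $Z\subset(0,1/2)$ such that every fixed swap probability $p\notin Z$ has $\mathbf E[\widehat{REG}_T]\ge c$.*

Rule (3) always satisfies $\|w_t\|=O(t^a)$ (Lemma 9), so the bounds match.

**Corollary 4.** *On generic instances, the rules of Theorem 2 have $\mathbf E[\widehat{REG}_T]=\Theta(T^{-a})$. The budget $t^{4/3}$ is optimal among all swap rules, up to a constant factor.*

Theorem 2 of Raman et al. assumes bounded average affirmativeness. By (2) and part (b), every rule that maintains this condition has regret $\Omega(T^{-1/2})$. An optimal rule must therefore violate it.

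### 6.2. Can the Swaps Be Phased Out?

One might hope to swap less and less as the model improves. This is not possible.

**Proposition 5.** *On every generic instance, every swap rule has $\mathbf E[REG_T]\ge c$ for all large $T$.*

### 6.3. Must the User See the Swaps?

In our model, swaps are needed only to offset negative affirmativeness. A learner that may change its update can supply this offset itself.

**Simulated swaps.** Start with a unit vector $w_1$ and $R_1=0$. At iteration $t$, select pairs as before and present $\hat y_t$ unchanged. Put $b_t=\mathbf 1\{R_t<0\}$ and $\mu_t=\log^2(t+1)/t$, and update
$$h_t=\sum_{(i,i+1)\text{ selected}}\kappa_i(I_i-b_t)(\phi^{(i+1)}-\phi^{(i)}),$$
$$R_{t+1}=R_t+w_t^\top h_t,\qquad w_{t+1}=\frac{w_t+\mu_th_t}{\|w_t+\mu_th_t\|}.$$

**Proposition 6.** *Simulated swaps achieve $\mathbf E[REG_T]=O(\log^3T/T)$.*

## 7. Conclusions

For elliptical features, the swaps in 3PR control a trade-off between noise and shrinkage. Fair swaps give too much confirmation, a linear affirmativeness budget gives too little, and the budget $t^{4/3}$ is optimal. Our rates concern the horizon on a fixed instance. Their dependence on the dimension, and the best swap rule for non-elliptical features, remain open.

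---

# Supplementary Material

## A. One Iteration

Let $\mathbf E_t$ and $\Pr_t$ condition on the history before query $t$ is drawn, including the choice of user. Define
$$\sigma_t=\|\Sigma^{1/2}w_t\|,\qquad e_t=\Sigma^{1/2}w_t/\sigma_t,\qquad e_*=\Sigma^{1/2}w_*,\qquad g_t=\Sigma^{-1/2}h_t .$$
When $w_t=0$, define the unit vector $e_t$ from the fixed scoring vector. Put
$$P_t=I-e_te_t^\top,\qquad \rho_t=e_t^\top e_*,\qquad \delta_t=\|e_t-e_*\|.$$
Note that $\|g_t\|\le C$. Let $\Gamma>0$ be the expected utility of an optimal ranking.

**Lemma 7.** *For every swap rule, and for simulated swaps:*

*(a) The conditional expected regret of $\hat y_t$ is $\Gamma(1-\rho_t)=\Gamma\delta_t^2/2$.*

*(b) $\mathbf E_tg_t=A_te_t+\beta_tP_te_*$, where $|A_t|\le C$ and $c\le\beta_t\le C$.*

*(c) There is a $c_0>0$ such that $\Pr_t(|v^\top g_t|\ge c_0)\ge c_0$ for every unit vector $v$ determined by the history.*

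*Proof.* Write the whitened documents as $z_j=s_je_t+\zeta_j$ with $\zeta_j\perp e_t$. Condition on the scores $s_j$, the selected pairs and the swaps. The $\zeta_j$ remain independent, and each is invariant under orthogonal maps of $e_t^\perp$. Document $j$ thus has conditional mean utility $\rho_ts_j$. The expected discounted sum of the sorted scores is $\Gamma$, which gives (a).

For (b), set $A_t=\mathbf E_t[e_t^\top g_t]$ and index the documents in presented order. If $P_te_*=0$, the clicks are conditionally independent of the $\zeta_j$. Then $\mathbf E_tP_tg_t=0$, and any $\beta_t$ will do.

Otherwise let $f=P_te_*/\|P_te_*\|$ and $\xi_j=f^\top\zeta_j$, so that $u_j=\rho_ts_j+\|P_te_*\|\xi_j$. Reflecting the part of $\zeta_j$ orthogonal to $f$ shows that $\mathbf E[q_i(u)\zeta_j]$ is parallel to $f$. Reflecting $\xi_j$ and applying the mean value theorem gives
$$\mathbf E[q_i(u)\xi_j]=\|P_te_*\|\ \mathbf E[\xi_j^2\,\partial_jq_i(\tilde u)]$$
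for an intermediate point $\tilde u$.

Take $j=i+1$ and $j=i$. Each selected pair makes a bounded, nonnegative contribution to $\beta_t$. The pair $(1,2)$ contributes at least $\frac12\kappa_1q_0\,\mathbf E\min_j\mathbf E[\xi_j^2\mid s_j]$, a positive constant. The extra term in simulated swaps has mean parallel to $e_t$, so it affects only $A_t$.

For (c), index the documents in the order drawn. Then $g_t=\sum_jk_jz_j$, with $k$ in a fixed finite set. With probability at least $q_0/2$, the pair $(1,2)$ is selected and has a nonzero coefficient, and then $k\ne0$.

For each fixed $k\ne0$, the variable $v^\top\sum_jk_jz_j$ has a density that does not depend on $v$. Choose $c_0\le q_0/4$ so small that, with probability at least $1-q_0/4$, all these finitely many variables have absolute value at least $c_0$. ∎

## B. Proof of Theorem 1

**The mean update.** Let $d_i$ be the whitened document at rank $i$ of $\hat y_t$ minus the one at rank $i+1$. Averaging over the selection and the two orders of each pair gives
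$$\mathbf E_tg_t=\sum_i\tfrac14\kappa_io_{i+1}b_1\,\mathbf E_t[d_id_i^\top]\,e_* .$$
The matrix acting on $e_*$ is invariant under orthogonal maps that fix $e_t$. It therefore equals $\beta(\nu e_te_t^\top+P_t)$ for constants $\beta,\nu>0$, which do not depend on $e_t$, $\Sigma$ or $w_*$.

We claim that $\nu<1$. Fix orthonormal $e,f$. Let $G_i(\theta)$ be the gap between the $i$-th and $(i+1)$-st largest scores in direction $e\cos\theta+f\sin\theta$. On a maximal arc where $G_i>0$, the set of top $i$ documents is constant. The arc lies in every half-circle on which a given member of that set outscores a given nonmember.

Since $n\ge3$, almost surely two of these half-circles are distinct, so the arc is shorter than $\pi$. The function $G_i$ vanishes at its endpoints, and Wirtinger's inequality on each arc gives $\int_0^{2\pi}G_i^2<\int_0^{2\pi}(G_i')^2$. Taking expectations and using rotation invariance yields $\mathbf E(e^\top d_i)^2<\mathbf E(f^\top d_i)^2$ when ranking by $e$. This proves the claim.

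Write $\sigma(w)=\|\Sigma^{1/2}w\|$ and $\rho(w)=w^\top\Sigma w_*/\sigma(w)$. For $w_t\neq0$ we have $\mathbf E_th_t=F(w_t)$, where
$$F(w)=\beta\big(\Sigma w_*-(1-\nu)\rho\,\Sigma w/\sigma\big).$$
Also $w_*^\top\mathbf E_th_t=\beta(1-(1-\nu)\rho_t^2)\ge\beta\nu$ at every iteration.

**The limit set.** The averages $v_t=w_{t+1}/t$ are bounded. The martingale strong law gives $\liminf w_*^\top v_t\ge\beta\nu$, so they eventually stay away from $0$. They satisfy $v_t=v_{t-1}+(h_t-v_{t-1})/t$, a stochastic approximation of $\dot v=F(v)-v$.

We use two facts from Benaïm (1999, Propositions 4.1, 4.2 and 6.4, and Theorem 5.7).

- For bounded iterates, steps $1/t$, bounded martingale noise and a Lipschitz field, the limit set $\mathcal L$ is almost surely compact, connected, invariant and internally chain transitive.
- Let $\Lambda\subseteq\mathcal L$ be compact and invariant. Suppose a continuous function is constant along trajectories in $\Lambda$, increases strictly along those outside it, and takes finitely many values on $\Lambda$. Then $\mathcal L=\Lambda$.

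These apply after smoothing $F$ near $0$, which affects only finitely many steps. Let $\Lambda=\{v\in\mathcal L:F(v)\parallel v\}$. It is compact, and it is invariant because $F$ is constant on rays.

For $v\in\Lambda$, write $F(v)=\beta\mu v$. The inner product with $w_*$ gives $\mu>0$. The inner product with $v$ gives $\mu\|v\|^2=\nu\rho\sigma$, so $\rho>0$. Rearranging shows that $v$ is a positive multiple of $w_\lambda$, with
$$\lambda=\frac{\mu\sigma}{(1-\nu)\rho}=\frac{\nu\sigma^2}{(1-\nu)\|v\|^2}.$$
This is (1). That equation is rational in $\lambda$ and fails at $\lambda=0$, so $\Lambda$ lies on finitely many rays.

Now let $H(v)=\sigma\operatorname{sgn}(\rho)|\rho|^{1/\nu}$. Differentiation gives $\nabla H=|\rho|^{1/\nu-1}F/(\nu\beta)$. Along the flow, with $\hat v=v/\|v\|$,
$$\frac{d}{dt}H(\hat v)=\frac{|\rho|^{1/\nu-1}}{\nu\beta\|v\|}\,\big\|(I-\hat v\hat v^\top)F(v)\big\|^2 .$$
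Times with $\rho=0$ are isolated, since there $\dot\rho=\beta\|\Sigma w_*\|^2/\sigma>0$. Thus $H(\hat v)$ increases strictly outside $\Lambda$, and $\mathcal L=\Lambda$. Being connected, $\mathcal L$ lies on a single ray. ∎

## C. Upper Bounds

The first lemma shows that control of the component of $g_t$ along $e_t$ is enough for convergence. Write $\mathcal N(x)=x/\|x\|$.

**Lemma 8.** *Fix $K$, and let $\eta>0$ be sufficiently small. Let $\tau\ge\lceil T/2\rceil$ be a random time. Suppose that $\{\tau>t\}$ and the scalars $\eta_t,Q_t$ are determined by the history before query $t$. Suppose that whenever $T/2\le t\le T$ and $t<\tau$, we have $e_{t+1}=\mathcal N(e_t+\eta_t\Sigma g_t)$ and*
$$\eta/K\le\eta_t\le K\eta,\qquad |Q_t|\le K\eta,\qquad |Q_{t+1}-Q_t-\eta_te_t^\top g_t|\le K\eta^{3/2}.$$
*Then $\mathbf E[\delta_T^2\mathbf 1\{\tau>T\}]\le C(\eta+\eta^{-1}\exp(-c\eta T))$.*

*Proof.* **A corrected iterate.** Let $x_t=\mathcal N(e_t-Q_t\Sigma e_t)$, so $x_t=e_t+O(\eta)$. We have $\mathcal N(e_t+h)=e_t+P_th+O(\|h\|^2)$. With $\tilde\Sigma=P_t\Sigma P_t$, it follows for $t<\tau$ that
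$$k:=x_{t+1}-x_t=\eta_tP_t\Sigma g_t-(Q_{t+1}-Q_t)P_t\Sigma e_t+O(\eta^2)=\eta_t\tilde\Sigma g_t+O(\eta^{3/2}).$$

Put $Y=1+e_*^\top x_t\in[0,2]$ and $v=e_*-(Y-1)x_t$, so $\|v\|^2=Y(2-Y)$. Let $\mathrm d$ denote a one-step increment. Since $x_t$ and $x_{t+1}$ are unit vectors,
$$\mathrm dY=v^\top k+\tfrac12(1-Y)\|k\|^2 .$$

We have $P_te_*=v+O(\eta)$ and $\|P_tv\|\ge\|v\|/2$. Hence $v^\top\tilde\Sigma v\ge c\|v\|^2$, and Lemma 7(b) gives
$$\mathbf E_t[v^\top k]\ge c\eta\|v\|^2-C\eta^{3/2}\|v\|.\tag{4}$$
Lemma 7(c), applied in direction $\tilde\Sigma v$, gives $\mathbf E_t(v^\top k)^2\ge c\eta^2\|v\|^2$. The same argument with a unit vector orthogonal to $e_t$ gives $\mathbf E_t\|k\|^2\ge c\eta^2$. Also $\|k\|\le C\eta$.

Set $y=Y/\eta$. For $Y\le1$ these estimates become
$$\mathbf E_t\,\mathrm dy\ge\eta\big(cy-C\sqrt y+c(1-Y)\big),\qquad |\mathrm dy|\le C(\sqrt{\eta y}+\eta),\qquad \mathbf E_t(\mathrm dy)^2\ge c\eta y-C\eta^2.\tag{5}$$

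**A potential.** The mean update gives no push away from the reversed ranking $Y=0$, so the potential must exploit the noise there. We choose a large constant $y_1$, then a large constant $\omega$, and finally take $\eta$ small. Define
$$\psi(y)=\begin{cases}\exp(\omega y),&y\le y_1,\\ \exp(\omega y_1)(y_1/y)^2,&y>y_1,\end{cases}\qquad V_t=\int_{Y/\eta}^{2/\eta}\psi(s)\,ds .$$
Then $c\eta(2-Y)\le V_t\le C$. We claim that
$$\mathbf E_t\,\mathrm dV\le-c\eta V_t+C\eta^3.\tag{6}$$

For $Y\le1$, (5) gives $|\mathrm dy|\le C\sqrt\eta\,(1+y)$. Since $|(\log\psi)'(s)|\le C/(1+s)$, the function $\psi$ stays within a factor $2$ of $\psi(y)$ between $y$ and $y+\mathrm dy$. There are three cases.

*Case 1: $y_1/2\le y\le1/\eta$.* We have $\psi'\ge-2\psi/y_1$ almost everywhere. Taylor's formula with integral remainder gives
$$\mathrm dV\le-\psi(y)\big(\mathrm dy-2(\mathrm dy)^2/y_1\big).$$
By (5), a large $y_1$, chosen independently of $\omega$, gives $\mathbf E_t\,\mathrm dV\le-c\eta y\psi(y)$. In this range $V_t\le Cy\psi(y)$, so (6) holds.

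*Case 2: $y<y_1/2$.* The step stays below $y_1$, where $\psi'=\omega\psi$. Thus
$$\mathrm dV\le-\psi(y)\big(\mathrm dy+\omega(\mathrm dy)^2/4\big).$$
By (5), there is a constant $y_0>0$ such that $\mathbf E_t\,\mathrm dy\ge c\eta$ for $y\le y_0$. For $y_0\le y<y_1/2$, we have $\mathbf E_t\,\mathrm dy\ge-C\eta$ and $\mathbf E_t(\mathrm dy)^2\ge c\eta$, with constants independent of $\omega$. A large $\omega$ gives $\mathbf E_t\,\mathrm dV\le-c\eta$ throughout. This implies (6), because $V_t\le C$.

*Case 3: $Y>1$.* Before and after the step, $V$ is a fixed constant times $\eta(1/Y-1/2)$. By (4) and the arithmetic–geometric mean inequality, $\mathbf E_t\,\mathrm dY\ge c\eta(2-Y)-C\eta^2$. Also $\mathrm d(1/Y)\le-\mathrm dY/Y^2+C\eta^2$. Together these give (6).

Multiply (6) by $\mathbf 1\{\tau>t\}$ and iterate from $\lceil T/2\rceil$, using $V\ge0$. This gives
$$\mathbf E[V_T\mathbf 1\{\tau>T\}]\le C\exp(-c\eta T)+C\eta^2.$$
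Finally, on $\{\tau>T\}$ we have $\delta_T^2=2(2-Y)+O(\eta)\le CV_T/\eta+C\eta$. ∎

The next lemma shows that rule (3) tracks its budget.

**Lemma 9.** *Under the hypotheses of Theorem 2, $\|w_t\|\le Ct^a$ always holds. For large $T$, with probability at least $1-T^2\exp(-c\log^2T)$, every $t\in[T/2,T]$ satisfies*
$$\|w_t\|\ge cT^a,\qquad |R_t-B_t|\le CT^a.\tag{7}$$

*Proof.* Choose $G$ with $\|h_t\|\le G$ and $D_t\le G\|w_t\|$. If no pair is swapped, then $w_t^\top h_t\le0$. So $R_t$ can increase only when $R_t<B_t$. By induction, $R_t\le B_t+GM_t$, where $M_t=\max_{s\le t}\|w_s\|$.

By (2), $M_t^2\le2B_t+2GM_t+G^2t$. Hence $M_t\le Ct^a$ and $R_t-B_t\le Ct^a$.

Call an iteration *active* if $|e_t^\top g_t|\ge c_0$. By Lemma 7(c) and Azuma's inequality, the following holds with the stated probability: every interval of $\ell\ge\log^2T$ iterations in $[1,T]$ contains at least $c_0\ell/2$ active ones. Assume this event.

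Call an iteration *saturated* if $B_t-R_t>G\|w_t\|$. Then $p_t=1$, so $e_t^\top g_t\ge0$, and neither $R_t$ nor $\|w_t\|$ decreases. If the iteration is also active, $R_t$ grows by at least $c\|w_t\|$ and $\|w_t\|$ grows by at least $c$. A run of saturated iterations therefore has length at most $CT^a<T/4$.

Fix $t\in[T/2,T]$, and let $s\le t$ be the last unsaturated iteration. Then $s\ge T/4$. Active iterations have $\|h\|\ge c$, so (2) gives
$$\|w_s\|^2\ge2B_s-2G\|w_s\|+cT\ge c'T^{2a}.$$
The norm falls by at most $G$ at iteration $s$ and does not fall again before time $t$. This proves the first bound in (7), at all times from $s$ to $t$.

If $s=t$, the second bound is immediate. Otherwise $B_{s+1}-R_{s+1}\le CT^a$. Over the remaining $\ell=t-s-1$ iterations, the budget grows by at most $C\ell T^{2a-1}$ and $R$ does not decrease. If $\ell<\log^2T$, this growth is $O(T^a)$. If $\ell\ge\log^2T$, then $R$ grows by at least $c\ell T^a$, which exceeds it. In both cases $B_t-R_t\le CT^a$. ∎

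**Proof of Theorem 2.** Let $\tau$ be the first $t\ge T/2$ at which (7) fails. Take
$$\eta=T^{-a},\qquad \eta_t=1/\sigma_t,\qquad Q_t=(R_t-B_t)/\sigma_t^2.$$
We have $\Sigma^{1/2}w_{t+1}=\sigma_te_t+\Sigma g_t$ and $R_{t+1}-R_t=\sigma_te_t^\top g_t$. For $t<\tau$ in $[T/2,T]$, it follows that $\eta_t=\Theta(\eta)$, $Q_t=O(\eta)$, and
$$Q_{t+1}-Q_t-\eta_te_t^\top g_t=-\frac{B_{t+1}-B_t}{\sigma_t^2}+(R_{t+1}-B_{t+1})(\sigma_{t+1}^{-2}-\sigma_t^{-2})=O(T^{-1}+\eta^2).$$
This is $O(\eta^{3/2})$ because $a\le2/3$. Lemmas 8 and 9 give $\mathbf E\delta_T^2=O(T^{-a})$, and Lemma 7(a) finishes the proof. ∎

**Proof of Proposition 6.** The increment $w_t^\top h_t$ is bounded. It is nonnegative when $R_t<0$ and nonpositive otherwise. Hence $|R_t|\le C$ at all times.

Take $\tau=\infty$, $\eta=\mu_T$, $\eta_t=\mu_t/\sigma_t$ and $Q_t=\mu_tR_t/\sigma_t^2$. On $[T/2,T]$ we have $\sigma_t=\Theta(1)$, and $\mu_t/\sigma_t^2$ changes by $O(\eta^2)$ per step. So Lemma 8 applies and gives $\mathbf E\delta_T^2=O(\log^2T/T)$. Apply Lemma 7(a) and average over iterations. ∎

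## D. Lower Bounds

Let $\varepsilon=\frac1T\sum_{t\le T}\mathbf E\delta_t^2$, so that $\mathbf E[\widehat{REG}_T]=\Gamma\varepsilon/2$. Put $m_t=\sum_{s<t}g_s=\sigma_t\Sigma^{-1}e_t$ and $m_*=\Sigma^{-1}e_*$. By this definition and Lemma 7(b),
$$m_t=\sigma_t\big(m_*+O(\delta_t)\big),\qquad \mathbf E_tg_t=A_te_*+O(\delta_t).\tag{8}$$
An accurate model thus needs $m_t$ to point along $m_*$, while the swaps can push it only along $e_*$. On a generic instance these directions differ.

**Lemma 10.** *There is a $c_1>0$ with the following property. If $T\ge6$, $1\le M\le T/3$ and $\frac1T\sum_{t\le T}\Pr(\sigma_t>M)\le c_1$, then $\varepsilon\ge c/M$.*

*Proof.* We may assume that $\varepsilon$ is below a small constant. Since $N\ge3$, there is a unit vector $v$ orthogonal to both $e_*$ and $m_*$. Let $\ell=\lceil M\rceil\le T/2$, and draw $J$ uniformly from $\{1,\dots,T-\ell\}$, independently of the run. Then $\mathbf E\delta_{J+j}^2\le2\varepsilon$ for $0\le j\le\ell$.

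Consider the martingale sum $W=\sum_{s=J}^{J+\ell-1}v^\top(g_s-\mathbf E_sg_s)$. Lemma 7(c) and (8) give $\mathbf EW^2\ge\ell(c_0^3-C\varepsilon)\ge c\ell$. Bounded increments give $\mathbf EW^4\le C\ell^2$. By the Paley–Zygmund inequality, $\Pr(|W|\ge c_2\sqrt\ell)\ge c_2$ for some constant $c_2>0$.

Set $c_1=c_2/8$. Outside an event of probability at most $c_2/2$, both $\sigma_J$ and $\sigma_{J+\ell}$ are at most $M$. In that case (8) gives
$$|W|\le CM(\delta_J+\delta_{J+\ell})+C\sum_{j=0}^{\ell-1}\delta_{J+j}.$$
Taking expectations yields $c_2^2\sqrt\ell/2\le C(M+\ell)\sqrt\varepsilon$, which proves the lemma. ∎

**Proof of Theorem 3.** For (b), take $M=K'T^a$ with $K'$ large, and apply Markov's inequality and Lemma 10.

For (a), we may again assume that $\varepsilon$ is small. By genericity, there is a unit vector $v\perp e_*$ with $v^\top m_*>0$. By (8), $v^\top m_t$ is a martingale with bounded increments plus $O(\sum_{s<t}\delta_s)$. Therefore
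$$\mathbf E(v^\top m_t)^2\le C(T+T^2\varepsilon)\qquad(t\le T).$$
Also by (8), $\sigma_t\le C|v^\top m_t|$ whenever $\delta_t$ is below a small constant. Markov's inequality gives
$$\frac1T\sum_{t\le T}\Pr(\sigma_t>M)\le C\varepsilon+\frac{C(T+T^2\varepsilon)}{M^2}.$$
Take $M=K'\sqrt{T+T^2\varepsilon}$ with $K'$ large. For small $\varepsilon$ and large $T$, Lemma 10 applies and gives
$$T\varepsilon^2+T^2\varepsilon^3\ge c.$$
Hence $\varepsilon\ge cT^{-2/3}$.

For (c), choose instead a unit vector $v\perp m_*$ with $v^\top e_*>0$. Choose a time $t\in[T/2,T]$ with $\mathbf E\delta_t^2\le2\varepsilon$. Since $\sigma_t\le CT$, the first part of (8) gives $|\mathbf E\,v^\top m_t|\le CT\sqrt\varepsilon$. Summing the second part then shows that, for every swap rule,
$$\Big|\sum_{s<t}\mathbf EA_s\Big|\le CT\sqrt\varepsilon.\tag{9}$$

Now fix the user and the swap probability $p$. Let $\bar A(p)$ be the value of $A_s$ when $e_s=e_*$. It is a polynomial in $p$. The law of the whitened scores does not depend on $e_s$, and the utilities differ from these scores by $O(\delta_s)$. So $A_s=\bar A(p)+O(\delta_s)$, and (9) gives $\varepsilon\ge c\bar A(p)^2$.

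It remains to locate the zeros of $\bar A$. Given the scores and the other swaps, a selected pair $(i,i+1)$ with score gap $G_i$ contributes
$$\kappa_iG_i\big(p\,q_i^{\rm swapped}-(1-p)\,q_i^{\rm unswapped}\big).$$
When $e_s=e_*$, monotonicity gives $q_i^{\rm swapped}\ge q_i^{\rm unswapped}$, with strict inequality for $i=1$. Thus $\bar A(p)>0$ for $p\ge1/2$. Also $\bar A(0)<0$, because $q_1\ge q_0$. Take $Z$ to be the set of zeros of $\bar A$ in $[0,1]$. ∎

**Proof of Proposition 5.** Let $S_t=\mathbf E_t\sum_{\text{swapped}}\kappa_iG_i$, where $G_i$ is the whitened score gap. As in Lemma 7(a), the conditional expected regret of $y_t$ is
$$\Gamma-\rho_t(\Gamma-S_t).$$
If $S_t\le\Gamma$, this is at least $\max\{S_t,\ \Gamma(1-\rho_t)/2\}$.

Suppose instead that $S_t>\Gamma$. The fully reversed order almost surely uniquely minimizes the discounted score, and its expected score is $-\Gamma$. Disjoint adjacent swaps cannot reach it, since $n\ge3$. So $\Gamma-S_t\ge-\Gamma+c$, and the regret is at least $c$.

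In both cases the regret is at least $c(\delta_t^2+S_t)$. With $\varepsilon'=\mathbf E[REG_T]$, we obtain $\varepsilon\le C\varepsilon'$ and $\sum_{t\le T}\mathbf ES_t\le CT\varepsilon'$.

Swapped pairs contribute at most $S_t$ to $A_t$, and unswapped pairs contribute at most $0$. The pair $(1,2)$, when selected and unswapped, contributes at most $-q_0(\frac12\kappa_1\mathbf EG_1-S_t)$ in expectation. Hence $A_t\le2S_t-c$.

Substituting into (9) gives $cT-CT\varepsilon'\le CT\sqrt{\varepsilon'}$. So $\varepsilon'$ is bounded below by a positive constant. ∎
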